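\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\mathrm{dist}}

\title{A Short Proof of Consistency for\\ Anchor-based Spectral Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The AnchorNN algorithm applies spectral clustering to the $K$ nearest neighbor graph on $m$ randomly chosen data points, and labels every other point by its nearest anchor. De Kergorlay and Higham showed that it is consistent for separated clusters with Lipschitz boundary when $K\geq C\log m$ and $K=o(m)$. We give a short, self-contained proof of this theorem, including the connectivity result on which it rests. If a cluster were split by the graph, then a closest pair of anchors across the split would span an empty lune, although $K$ anchors each had a fixed chance of falling into it. A union bound over pairs rules this out. The argument needs no shrinking grid, bandwidth parameter or Chernoff bound, and it gives an explicit value for $C$.
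\end{abstract}

\section{Introduction and Motivation}

Spectral clustering groups data points by means of the eigenvectors of a graph Laplacian \cite{tutorial}. On a large data set these eigenvectors are costly to compute. One remedy is to cluster a small set of representatives, or anchors, and pass their labels on to the remaining points \cite{KASP}. In \cite{dKH} de Kergorlay and Higham proposed a method of this kind, AnchorNN, and proved that it is consistent when the data is sampled from finitely many separated clusters.

The difficult point is to show that the anchors in each cluster form a connected subgraph when the number of neighbors is only logarithmic. The proof in \cite{dKH} takes this fact from Brito et al.\ \cite{Brito}, and adds a random covering lemma, a volume estimate at the boundary and a uniform concentration lemma. In \cite{MHL} Maier et al.\ prove a quantitative connectivity result for clusters with smooth boundary. Their method is the standard one. A cluster is covered by small cells, which must be large enough that none is empty, but small enough that points in adjacent cells are nearest neighbors. The same balance appears in recent work such as \cite{RL}.

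Here we prove the theorem of \cite{dKH} without this balance. We look at a pair of anchors and compare two regions that the pair itself determines: a ball, and a lune inside it. Only the ratio of their masses matters, so there is no cell size to choose.

Two of the ideas involved are well known. The observation that a closest pair across a cut has an empty lune is the reason why Toussaint's relative neighborhood graph contains the minimal spanning tree \cite{Toussaint}; that tree is compared with nearest neighbor graphs in \cite{GBQ}. Bounding the probability that one region is crowded while another is empty through the ratio of their areas is a device from the work of Balister et al.\ \cite{BBSW} and Walters \cite{Walters} on Poisson points in a square. Closest to our argument is Ball \cite{Ball}, who applies this device to configurations built on a closest pair. Those papers carry out a detailed planar analysis in order to obtain good numerical constants. Our contribution is to show that the lune alone suffices on any Lipschitz domain, boundary included (Lemma~\ref{lem:lune}), and to draw from this a short proof of the whole theorem.

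\section{The AnchorNN Algorithm}\label{sec:algo}

For a finite set $Y\subset\R^d$ and $a\in Y$, let $N_K(a)$ consist of the $K$ points of $Y\setminus\{a\}$ closest to $a$ in the Euclidean norm $|\cdot|$. Ties have probability zero for our samples, and we ignore them. The graph $G(Y,K)$ joins $a$ and $b$ when $b\in N_K(a)$ or $a\in N_K(b)$. Its Laplacian is $\Delta:=D-W$, where $W$ is the adjacency matrix and $D$ is the diagonal matrix of degrees.

Given data $X_n=\{x_1,\dots,x_n\}$ and integers $m\leq n$, $K$ and $k$, AnchorNN proceeds as follows.
\begin{enumerate}
\item Choose a set $Y_m\subset X_n$ of $m$ anchors uniformly at random.
\item Compute linearly independent eigenvectors $u_1,\dots,u_k$ for the $k$ smallest eigenvalues of the Laplacian of $G(Y_m,K)$.
\item Partition $Y_m$ by minimizing the $k$-means objective for the points $(u_1(y),\dots,u_k(y))$, $y\in Y_m$.
\item Give each point of $X_n\setminus Y_m$ the label of its nearest anchor.
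\end{enumerate}
We write $C_1^n,\dots,C_k^n$ for the resulting partition of $X_n$. Full spectral clustering is the case $m=n$.

\section{Consistency of AnchorNN}

\subsection{Setting for the Analysis}

Let $d\geq2$ and let $\Omega\subset\R^d$ be a bounded open set with Lipschitz boundary. The clusters are its connected components $C_1,\dots,C_k$, and they satisfy
\[
\delta:=\min_{i\neq j}\dist(C_i,C_j)>0.
\]
The points $x_1,x_2,\dots$ are drawn independently from a probability measure $\nu$ on $\Omega$ whose density satisfies $0<q_{\min}\leq q\leq q_{\max}<\infty$. The indices of the anchors are chosen independently of the data, so $Y_m$ is itself an i.i.d.\ sample from $\nu$. All balls $B(x,r)$ are open, and w.h.p.\ means with probability tending to one as $n\to\infty$.

We record the assumptions on $\Omega$ and $q$ through two constants. Having Lipschitz boundary means that near each point of $\overline\Omega$, in suitable orthonormal coordinates, $\Omega$ coincides with the region
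\[
E=\{(x',h)\in\R^{d-1}\times\R \ |\ h>f(x')\}
\]
above the graph of a Lipschitz function $f$. (At interior points this is trivial.) A finite subcover of $\overline\Omega$ and its Lebesgue number provide $M\geq1$ and $r_0>0$, depending only on $\Omega$, such that for every $a\in\Omega$
\begin{equation}\label{eq:chart}
\Omega\cap B(a,r_0)=E\cap B(a,r_0)
\end{equation}
for some such $E$ with $M$-Lipschitz $f$. Next, let $\lambda$ be such that for every $a\in\Omega$
\begin{equation}\label{eq:lambda}
\sup_{\Omega\cap B(a,r_0)}q\ \leq\ \lambda\inf_{\Omega\cap B(a,r_0)}q .
\end{equation}
We may always take $\lambda=q_{\max}/q_{\min}$. If $q$ is uniformly continuous then, after decreasing $r_0$, we may take $\lambda=2$ with the same $M$. This applies under the hypothesis $q\in C^1$ of \cite{dKH}, understood up to the boundary. Finally, set
\begin{equation}\label{eq:C}
c:=\frac{1}{\lambda(2M+2)^{2d}},\qquad C:=\frac4c .
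\end{equation}

Let $\nu_n$ be the empirical measure of $X_n$, and write $\mu|_A:=\mu(\,\cdot\cap A)/\mu(A)$. The first notion below is that of \cite[Definition 4]{dKH}.

\begin{defn}
The algorithm is \textbf{consistent} if almost surely, along a subsequence and with the output classes suitably numbered, $\nu_n|_{C_i^n}$ converges weakly to $\nu|_{C_i}$ for each $i$. Its output is \textbf{exact} if it equals $\{X_n\cap C_1,\dots,X_n\cap C_k\}$.
\end{defn}

\subsection{Main Result}

The two statements below contain Theorems 4.1 and 4.2 of \cite{dKH}. In both, $C$ is given by \eqref{eq:C}. In particular, for $q\in C^1(\overline\Omega)$ we may take
\[
C=8(2M+2)^{2d},
\]
which depends only on $\Omega$ and $d$.

\begin{thm}[Full spectral clustering]\label{thm:full}
If $K\geq C\log n$ and $K=o(n)$, then full spectral clustering is consistent, and its output is exact w.h.p.
\end{thm}

This needs no separate proof, since it is the case $m=n$ of the main result.

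\begin{thm}[AnchorNN]\label{thm:anchor}
Suppose that $m\to\infty$, at any rate, as $n\to\infty$. If $K\geq C\log m$ and $K=o(m)$, then AnchorNN is consistent, and its output is exact w.h.p.
\end{thm}

To see what the proof saves, consider the most economical form of the covering method. It starts from a lower bound on the mass of a ball near the boundary. It then constructs and counts a net at a radius of order $(\log m/m)^{1/d}$, bounds the probability of an empty cell, bounds the probability of a crowded cell by a binomial tail estimate, and tunes the radius so that both are small. In our proof the mass bound for a ball becomes a mass bound for a lune, and the other four steps are replaced by the observation that $K$ independent trials, each with success probability at least $c$, all fail with probability at most $(1-c)^K$.

There is a second saving. A single radius has to serve both the sparsest and the densest part of a cluster, so it leads to a constant involving the ratio of the density bounds, as in \cite[Condition 1]{MHL}. Further work is then needed to obtain a constant that depends only on $\Omega$ and $d$. A lune and the ball that contains it see nearly the same density, so for us this comes at no cost.

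\section{Summary}

The consistency of AnchorNN follows from one geometric lemma, one union bound over pairs of anchors, and the law of large numbers on a fixed finite family of balls. The proof keeps the full range of $m$ and $K$ in \cite{dKH} and uses no earlier result on random graphs. We have not tried to optimize $C$.

The complete proof is in Appendix~\ref{app:proof}. Appendix~\ref{app:further}, which the proof does not use, examines the roles of the subsequence and of the regularity of $q$.

\appendix

\section{Proof of Theorem~\ref{thm:anchor}}\label{app:proof}

\subsection{Preliminary results}

The \emph{lune} of two distinct points $a$ and $b$ is
\[
L(a,b):=B(a,|a-b|)\cap B(b,|a-b|).
\]
Its points are closer to both $a$ and $b$ than these are to each other. Near the boundary, the middle of the lune may lie outside $\Omega$. However, there is always room above the lower of the two points.

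\begin{lemma}\label{lem:lune}
If $a,b\in\Omega$ and $0<t:=|a-b|<r_0$, then $\nu(L(a,b))\geq c\,\nu(B(a,t))$.
\end{lemma}

\begin{proof}
Take $E$ from \eqref{eq:chart}, so that $a,b\in E$ and $E\cap L(a,b)\subset\Omega$. Let $e$ be the upward unit vector and let $\eta:=1/(M+1)\leq1/2$. For $v\in E$ and $s>0$ we have $B(v+se,\eta s)\subset E$, because moving from $v$ to a point of this ball raises the height by more than $(1-\eta)s=M\eta s$ and changes $f$ by at most $M\eta s$.

Write $\{a,b\}=\{v,w\}$ with $e\cdot(w-v)\geq0$, and put $z:=v+\eta te$ and $\rho:=\eta^2t$. Since $\eta+\eta^2<1$,
\[
B(z,\rho)\subset E\cap B(v,t)
\qquad\text{and}\qquad
\rho\leq|z-w|\leq\sqrt{t^2+\eta^2t^2}\leq t+\rho/2 .
\]
Move from $z$ a distance $3\rho/4$ towards $w$. The ball of radius $\rho/4$ about the point reached lies in both $B(z,\rho)$ and $B(w,t)$, hence in $\Omega\cap L(a,b)$. Its volume is $(\eta^2/4)^d=\lambda c$ times that of $B(a,t)$, and \eqref{eq:lambda} gives the result.
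\end{proof}

Call an ordered pair $(a,b)$ of distinct anchors \emph{bad} if $|a-b|<r_0$, $b\notin N_K(a)$, and $L(a,b)$ contains no anchor.

\begin{lemma}\label{lem:bad}
The probability that there is a bad pair is at most $m^2e^{-cK}$.
\end{lemma}

\begin{proof}
Fix two of the $m$ anchor indices. Condition on their positions $a$ and $b$, where $0<|a-b|<r_0$, and on which of the other anchors fall in $B:=B(a,|a-b|)$. The pair can be bad only if at least $K$ of them do. These anchors are independent with law $\nu|_B$, so by Lemma~\ref{lem:lune} they all miss $L(a,b)$ with probability at most $(1-c)^K\leq e^{-cK}$. Now sum over the ordered pairs of indices.
\end{proof}

\subsection{Proof of the theorem}

\begin{proof}[Proof of Theorem~\ref{thm:anchor}]
Let $\varepsilon:=\min\{r_0,\delta\}/2$, which does not depend on $n$. Cover $\Omega$ by finitely many balls of radius $\varepsilon/2$ centered in $\Omega$. Each has positive mass and $K=o(m)$, so by the law of large numbers w.h.p.\ each contains more than $K$ anchors. Also $m^2e^{-cK}\leq m^{-2}\to0$. Hence, using Lemma~\ref{lem:bad}, w.h.p.
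\begin{enumerate}
\item[(i)] for every $x\in\Omega$, the ball $B(x,\varepsilon)$ contains more than $K$ anchors;
\item[(ii)] there is no bad pair.
\end{enumerate}
We show that (i) and (ii) make the output exact.

\smallskip
\emph{The graph.} By (i), the $K$ nearest neighbors of an anchor lie within distance $\varepsilon<\delta$ of it, and every point of $\Omega$ has its nearest anchor within that distance. Thus no edge of $G:=G(Y_m,K)$ joins two clusters, every cluster contains an anchor, and every data point is in the same cluster as its nearest anchor.

Any two anchors at distance less than $r_0$ lie in the same component of $G$. Otherwise, let $a,b$ be a closest pair of anchors in different components. Then $|a-b|<r_0$ and $b\notin N_K(a)$, so by (ii) there is an anchor in $L(a,b)$. By minimality it lies both in the component of $a$ and in that of $b$, a contradiction.

Since $2\varepsilon\leq r_0$, we may therefore assign to each $x\in\Omega$ the one component of $G$ that meets $B(x,\varepsilon)$. This assignment is constant on each of the open sets $\Omega\cap B(y,\varepsilon)$, $y\in Y_m$, which cover $\Omega$. It is thus constant on each connected set $C_i$. So the components of $G$ are exactly $Y_m\cap C_1,\dots,Y_m\cap C_k$.

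\smallskip
\emph{The output.} As in \cite[Proposition 2]{tutorial}, the identity
\[
u^T\Delta u=\sum_{\text{edges }\{a,b\}}(u(a)-u(b))^2
\]
shows that $\Delta$ is positive semidefinite, with kernel spanned by the indicators of the $k$ components. Hence $u_j=\sum_iR_{ij}\one_{Y_m\cap C_i}$ for an invertible matrix $R$. Step 3 maps the anchors in $C_i$ to row $i$ of $R$. The $k$ rows are distinct, so the partition into components is the only one with $k$-means objective zero. Step 4 then returns $X_n\cap C_1,\dots,X_n\cap C_k$.

\smallskip
\emph{The limit.} Choose $n_1<n_2<\cdots$ so that the output at $n_j$ fails to be exact with probability at most $2^{-j}$. By the Borel--Cantelli lemma, almost surely it is exact for all large $j$. The strong law of large numbers, applied to $g\one_{C_i}$ for $g=1$ and for a countable dense set of continuous functions $g$ on $\overline\Omega$, shows that almost surely $\nu_n|_{X_n\cap C_i}$ converges weakly to $\nu|_{C_i}$ for each $i$. This proves consistency.
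\end{proof}

\section{Further comments on the theorem}\label{app:further}

\subsection{Convergence along the whole sequence}

If $Z$ is binomial with parameters $m$ and $p$, then Markov's inequality gives
\begin{equation}\label{eq:markov}
\PP(Z\leq K)\leq2^K\,\mathbb E\,2^{-Z}\leq2^Ke^{-mp/2}.
\end{equation}
So (i) fails with probability exponentially small in $m$, and the output is exact with probability $1-O(m^{-2})$. It is therefore almost surely exact for \emph{all} large $n$, the stronger property discussed in \cite[Appendix C]{dKH}, whenever $\sum_nm(n)^{-2}<\infty$. This includes full spectral clustering.

The same conclusion holds for every rate $m\to\infty$ if the anchors are taken to be $x_1,\dots,x_m$, which for each $n$ has the same law as a random choice. Indeed, (i) then holds eventually by the strong law. A bad pair for $K$ is also bad for $\lceil C\log m\rceil$, and the existence of the latter depends on $n$ only through $m$. Since $\sum_m m^{-2}<\infty$, (ii) also holds eventually.

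If the anchors are redrawn independently for each $n$, the stronger property can fail. Take two clusters of equal mass and $m=\lfloor\log_3n\rfloor$. Given the data, the events $\{Y_m\subset C_1\}$ are independent, with probability at least $3^{-m}\geq1/n$ for large $n$. Almost surely infinitely many of them occur, and on each the output is not exact.

\subsection{Dependence of the constant on the density}

Theorem~\ref{thm:anchor} also covers a density that is $C^1$ only inside $\Omega$, with a constant that involves $q_{\max}/q_{\min}$. We show that in this case no constant independent of $q$ can work.

Let $\Omega$ consist of $(0,1)^2$ and a distant translate. Take $k=2$, $m=n$ and $K=\lceil C'\log n\rceil$, where $C'>0$ is arbitrary. For $j\geq1$ let $r_j:=2^{-j}/44$, and call $z=((i-\frac12)2^{-j},2^{-j})$, $1\leq i\leq2^j$, the centers of level $j$. The discs $B(z,11r_j)$ are disjoint and accumulate only at $\partial\Omega$. Let $q\in C^\infty(\Omega)$ take values in $[h/\Lambda,h]$, equal $h/\Lambda$ on the rings $3r_j\leq|x-z|\leq8r_j$, and equal $h$ outside the sets $2r_j<|x-z|<9r_j$. Normalization gives $1/2\leq h\leq1$.

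Put $A:=2C'+6$. For large $n$ choose $j$ so that $r:=r_j$ satisfies
\[
A\log n\leq nr^2<4A\log n;
\]
then $n^{1/3}\leq2^j\leq n^{1/2}$. To each center $z$ of level $j$ attach $33$ discs of radius $r$: one centered at $z$, and $32$ with centers equally spaced on the circle $|x-z|=10r$. Each has mass at least $r^2$. By \eqref{eq:markov}, all these discs contain more than $K$ points, except with probability $O(n^{-2})$.

Fix $\Lambda$ so large that each ring of level $j$ has mass at most $(\log n)/(8n)$, and so is empty with probability at least $n^{-1/4}$. Multinomial counts $Z_l$ are negatively associated, and in particular $\PP(\text{all }Z_l\geq1)\leq\prod_l\PP(Z_l\geq1)$; see \cite{JP}. Hence one of these rings is empty, except with probability at most $\exp(-n^{1/12})$. Almost surely, both events hold for all large $n$.

Let $z$ be the center of an empty ring and let $S:=X_n\cap B(z,3r)$. A point of $S$ has $K$ neighbors within distance $4r$, and is more than $5r$ from $X_n\setminus S$. A data point at distance $s>8r$ from $z$ has $K$ neighbors within distance $|s-10r|+2r\leq s-4r$, and is more than $s-3r$ from $S$. So no edge leaves $S$. Step 2 may therefore select the null vectors $\one_S$ and $\one_{X_n\setminus S}$, giving the output $\{S,X_n\setminus S\}$. Every subsequential weak limit of $\nu_n|_S$ is a point mass, so these outputs are not consistent.

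\end{document}
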